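# A Short Complexity Proof for the Approximate Level Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Richtárik bounded the iteration complexity of the level method, for a convex function with bounded subgradients on a compact convex set, when both subproblems are solved to a prescribed *relative* accuracy. We give a short, self-contained proof of his theorem, with the same tolerances and the same constant. The inequality needed for approximate projections is obtained by expanding one square. The usual partition of the iterations into phases is replaced by a single window, ending at the index $k$ that maximizes $k+1$ times the squared gap. The argument also shows that the stopping test is met within Richtárik's bound.

**Keywords** Level method · Approximate projections · Nonsmooth convex minimization · Iteration complexity

**Mathematics Subject Classification** 65K05 · 90C25

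## 1 Introduction

Let $Q\subset\mathbb{R}^n$ be a nonempty compact convex set and let $f$ be convex and Lipschitz continuous on $Q$. We are concerned with the problem

$$f^*:=\min_{x\in Q}f(x). \tag{1}$$

At a point $x\in Q$, an oracle returns $f(x)$ and a subgradient $f'(x)$. As in [1], we are given constants $L,D>0$ such that $\|f'(x)\|\le L$ on $Q$ and $\operatorname{Diam}(Q)\le D$. The answers at $x_0,\dots,x_k$ define the *model*

$$\hat f_k(x):=\max_{0\le i\le k}\{f(x_i)+\langle f'(x_i),x-x_i\rangle\}. \tag{2}$$

The *level method* of Lemaréchal, Nemirovskii and Nesterov [2] minimizes the model, chooses a level between this minimum and the best function value seen, and projects $x_k$ onto the corresponding level set. With the best choice of its parameter, it solves (1) to accuracy $\varepsilon$ in at most $4L^2D^2/\varepsilon^2$ iterations. Richtárik [1, Theorem 4.1] proved that only a constant factor is lost if the minimization and the projection are carried out with suitable relative errors.

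His proof has two parts. The first derives an inequality for approximate projections by maximizing a distance over the intersection of a ball and a half-space, using Lagrangian duality and a case distinction. The second follows the classical analysis in [2] and [3, Section 3.3.3]. It partitions the iterations into phases according to the size of the gap, bounds the length of each phase, and sums a geometric series. We know of no simpler earlier proof. Phases also underlie the analysis of later level methods, such as those of Lan [4] and of Martínez-Rubio and Guzmán [5].

**Contribution.** We simplify both parts, without relying on any result of the papers above.

(i) The projection inequality follows, with exactly the constant of [1], from comparing the approximate projection with one other point of the set. This is the textbook derivation of the optimality condition for a projection, except that the step along the segment is kept positive. For related estimates on inexact proximal points see [6, Section 3.2].

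(ii) We use no phases. Writing $\delta_k$ for the gap, we choose $k$ to maximize $(k+1)\delta_k^2$. The gap is then comparable to $\delta_k$ on a fixed fraction of the iterations up to $k$, and one telescoping sum gives the full constant. Maximizing a weighted quantity in order to avoid an iteration over scales is the "point-picking" device of geometric analysis; see, for instance, [7]. We have not seen it applied to level methods.

The two one-line estimates used inside the window, which give a common point of the level sets and a lower bound on the steps, are classical [3, Lemmas 3.3.1 and 3.3.2]. So is the telescoping of squared distances.

**Contents.** Section 2 recalls the method. Sections 3 and 4 contain the entire proof. Section 5 is a supplement, showing that projections of relative accuracy of order $\varepsilon^2$ suffice, in place of the order $\varepsilon^4$ required in [1].

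**Notation.** The inner product and the norm are Euclidean. An *$\varepsilon$-minimizer* is a point $x\in Q$ with $f(x)-f^*\le\varepsilon$.

## 2 Approximate Level Method

The method in this section is that of [1]. Define the *record value* and the *gap* by

$$f_k^*:=\min_{0\le i\le k}f(x_i),\qquad \delta_k:=f_k^*-\min_{x\in Q}\hat f_k(x).$$

For $i\le k$ we have $\hat f_i\le\hat f_k\le f$ on $Q$ and $f_i^*\ge f_k^*$. Hence

$$0\le f_k^*-f^*\le\delta_k\le\delta_i,\qquad i\le k. \tag{3}$$

### 2.1 Model Subproblem

Given $0\le\gamma<1$, a point $x_k^*\in Q$ is accepted as an approximate minimizer of the model if the *computed gap* $\tilde\delta_k:=f_k^*-\hat f_k(x_k^*)$ satisfies

$$(1-\gamma)\delta_k\le\tilde\delta_k\le\delta_k. \tag{4}$$

The right-hand inequality is automatic.

### 2.2 Projection Subproblem

Given $0<\alpha<1$, put $\lambda:=1-\alpha$. The *level* and the *level set* are

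$$l_k:=f_k^*-\lambda\tilde\delta_k,\qquad \mathscr L_k:=\{x\in Q:\hat f_k(x)\le l_k\}. \tag{5}$$

The set $\mathscr L_k$ is compact and convex, and it contains $x_k^*$.

**Definition 2.1 (Approximate Projection)** *For $\rho\ge0$, a point $z$ of a convex set $C$ is a $\rho$-approximate projection of $x$ onto $C$ if*

$$\|x-z\|^2\le(1+\rho)\|x-u\|^2\quad\text{for all }u\in C. \tag{6}$$

### 2.3 The Algorithm

Choose $x_0\in Q$, $\varepsilon>0$ and $\beta>1$, and set

$$\omega:=\frac{\lambda^2(1-\gamma)^4\varepsilon^2}{\beta L^2D^2},\qquad \rho:=\frac{\omega^2}{1+2\omega}. \tag{7}$$

> **Iteration $k=0,1,2,\dots$**
>
> (a) Call the oracle at $x_k$ and find $x_k^*\in Q$ satisfying (4).
>
> (b) If $\tilde\delta_k\le(1-\gamma)\varepsilon$, stop and return the best of $x_0,\dots,x_k$.
>
> (c) Let $x_{k+1}$ be any $\rho$-approximate projection of $x_k$ onto $\mathscr L_k$.

By (3) and (4), the point returned in (b) is an $\varepsilon$-minimizer. As in [1], a run that produces $x_0,\dots,x_N$ counts as $N$ iterations.

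## 3 Approximate Projection Inequality

Our only auxiliary statement is the inequality of [1, Theorem 3.1].

**Lemma 3.1** *Let $\omega>0$ and $\rho=\omega^2/(1+2\omega)$. If $z$ is a $\rho$-approximate projection of $x$ onto a convex set $C$, then*

$$\|x-z\|^2+\|z-y\|^2\le(1+\omega)\|x-y\|^2\quad\text{for all }y\in C.$$

*Proof* Put $a=x-z$ and $b=x-y$. Since $1+\rho=(1+\omega)^2/(1+2\omega)$, inequality (6) at the point $u=(z+\omega y)/(1+\omega)\in C$ reads

$$(1+2\omega)\|a\|^2\le\|a+\omega b\|^2.$$

Expanding the square and dividing by $\omega$ gives $2\|a\|^2-2\langle a,b\rangle\le\omega\|b\|^2$. Adding $\|b\|^2$ to both sides gives $\|a\|^2+\|a-b\|^2\le(1+\omega)\|b\|^2$. □

## 4 Iteration Complexity Analysis

The last assertion below contains Theorem 4.1 of [1].

**Theorem 4.1 (Iteration Complexity)** *Let $f,Q,L,D$ be as in Section 1. Run the method of Section 2.3 with $\varepsilon>0$, $0<\alpha<1$, $\beta>1$ and $0\le\gamma<1$. If it does not stop at any of the iterations $0,\dots,m$, then*

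$$(m+1)\delta_m^2\le K:=\frac{\beta}{\beta-1}\cdot\frac{L^2D^2}{(1-\gamma)^2\lambda^2(1-\lambda^2)}. \tag{8}$$

*Consequently, the method stops and returns an $\varepsilon$-minimizer of (1) after at most*

$$N=\left\lfloor\frac{\beta}{(\beta-1)(1-\gamma)^4}\cdot\frac{1}{\alpha(1-\alpha)^2(2-\alpha)}\cdot\frac{L^2D^2}{\varepsilon^2}\right\rfloor \tag{9}$$

*iterations.*

*Proof* Choose $k\in\{0,\dots,m\}$ maximizing $(k+1)\delta_k^2$. Let $y$ be a minimizer of $\hat f_k$ on $Q$, and put

$$j:=\lfloor\lambda^2(k+1)\rfloor\le k,\qquad \sigma:=\lambda(1-\gamma)\delta_k/L.$$

The method does not stop at iteration $k$, so $\delta_k\ge\tilde\delta_k>(1-\gamma)\varepsilon$. By (7), this gives $\omega D^2\le\sigma^2/\beta$.

Let $j\le i\le k$. Then $i+1>\lambda^2(k+1)$, so the choice of $k$ forces $\lambda\delta_i\le\delta_k$. Therefore

$$\hat f_i(y)\le\hat f_k(y)=f_k^*-\delta_k\le f_i^*-\lambda\delta_i\overset{(4),(5)}{\le}l_i,$$

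that is, $y\in\mathscr L_i$. Since $x_{i+1}\in\mathscr L_i$, we also have

$$L\|x_i-x_{i+1}\|\overset{(2)}{\ge}f(x_i)-\hat f_i(x_{i+1})\ge f_i^*-l_i=\lambda\tilde\delta_i\overset{(3),(4)}{\ge}L\sigma.$$

Lemma 3.1 now yields

$$\|x_i-y\|^2-\|x_{i+1}-y\|^2\ge\sigma^2-\omega D^2\ge(1-1/\beta)\sigma^2. \tag{10}$$

Add these inequalities for $i=j,\dots,k$. There are $k+1-j\ge(1-\lambda^2)(k+1)$ of them, so

$$D^2\ge\|x_j-y\|^2\ge(1-\lambda^2)(k+1)(1-1/\beta)\sigma^2=\frac{D^2}{K}\,(k+1)\delta_k^2.$$

Thus $(m+1)\delta_m^2\le(k+1)\delta_k^2\le K$, which is (8).

Finally, $1-\lambda^2=\alpha(2-\alpha)$, so (9) says that $N=\lfloor K/((1-\gamma)^2\varepsilon^2)\rfloor$. If the method did not stop at any of the iterations $0,\dots,N$, we would have $(N+1)\delta_N^2>(N+1)(1-\gamma)^2\varepsilon^2>K$, contradicting (8). □

The index $k$ and the exact minimizer $y$ appear only in the analysis. The method computes neither.

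The conclusion is slightly stronger than that of [1]. The proof there shows $\delta_N\le\varepsilon$, which for $\gamma>0$ does not by itself trigger the test in step (b). Here the test is met. Moreover, (8) shows that an $\varepsilon$-minimizer is among the iterates after at most $\lfloor K/\varepsilon^2\rfloor$ iterations. So if one asks only that such a point be generated, the factor $(1-\gamma)^4$ in (9) can be replaced by $(1-\gamma)^2$.

Exact projections are admissible for every $\beta$, so for them we may let $\beta\to\infty$ in (8). Taking $\gamma=0$ and $\lambda^2=1/2$ then gives $(m+1)\delta_m^2\le4L^2D^2$, the classical estimate.

## 5 Accuracy of the Projection Subproblem

The tolerance $\rho$ in (7) is of order $\varepsilon^4$ as $\varepsilon\to0$, with the other parameters fixed. It can be relaxed by letting the comparison point $u$ depend on the length of the step.

**Theorem 5.1** *Theorem 4.1 remains true if the tolerance in (7) is replaced by $\rho=\omega/(4\beta)$, with $\omega$ and all other assumptions unchanged.*

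*Proof* The value of $\rho$ was used only to show that the left-hand side of (10) is at least $(1-1/\beta)\sigma^2$. Keep the notation of that proof, and write $x=x_i$, $z=x_{i+1}$ and $s=\|x-z\|$. Independently of $\rho$, we have $y\in\mathscr L_i$ and $\beta\omega D^2\le\sigma^2\le s^2\le D^2$. Hence $t:=s^2/(2\beta D^2)$ satisfies $2\beta\rho=\omega/2\le t<1$.

Applying (6) at $u=z+t(y-z)\in\mathscr L_i$ gives

$$(1-\rho)s^2\le\frac{s^2}{1+\rho}\le\|x-u\|^2\le s^2-2t\langle x-z,y-z\rangle+t^2D^2.$$

It follows that $2\langle x-z,y-z\rangle\le\rho s^2/t+tD^2\le s^2/\beta$. Therefore

$$\|x-y\|^2-\|z-y\|^2=s^2-2\langle x-z,y-z\rangle\ge(1-1/\beta)\sigma^2,$$

as required. □

The new tolerance is of order $\varepsilon^2$. It exceeds the one in (7) whenever $\varepsilon\le LD/2$, since then $\omega\le1/(4\beta)$.

## 6 Concluding Remarks

Richtárik's bound follows from one expanded square, one extremal choice of an index and one telescoping sum. The duality computation, the recursive partition and the geometric series are all unnecessary. In particular, the factor $\alpha(2-\alpha)$, which classically comes from summing that series, appears here as a lower bound on the fraction of the iterations $0,\dots,k$ that lie in the window.
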